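# A SHORT PROOF OF LIPSCHITZ STABILITY FOR ELLIPTIC CONTROL PROBLEMS WITH SEPARATED CONTROL AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alt, Griesse, Metla and Rösch proved that the optimal control of a linear-quadratic elliptic problem with a control bound and a mixed control-state constraint is locally Lipschitz in $L^\infty$ with respect to the data, provided that the almost active sets of the two constraints are disjoint. A short proof is given under the same hypotheses. One constraint is kept at each point, and its slack is used as the control. The perturbations then merely translate a fixed convex cone, so stability follows from the nonexpansiveness of a projection. No multiplier theorem is needed. Existence, uniqueness and local Lipschitz stability in $L^\infty$ of the dual variables follow as a corollary.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded domain that is convex or of class $C^{1,1}$, let $A$ be a coercive elliptic operator, and let $\varepsilon,\gamma>0$. For a perturbation $\delta=(\delta_1,\dots,\delta_5)$ we study the problem

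$$\text{Minimize } J_\delta(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u-u_d\|_{L^2(\Omega)}^2-\int_\Omega (y\,\delta_1+u\,\delta_2)\,dx \qquad (\mathbf P(\delta))$$

over all $(y,u)\in H_0^1(\Omega)\times L^2(\Omega)$ that satisfy the state equation

$$Ay=u+\delta_3 \tag{1.1}$$

and the inequalities

$$s_1:=u-\delta_4\ge0,\qquad s_2:=\varepsilon u+y-y_c-\delta_5\ge0\qquad\text{in }\Omega. \tag{1.2}$$

Suppose that, at the solution for $\delta=0$, the slacks $s_1$ and $s_2$ are nowhere both below a fixed positive level. The main theorem of Alt, Griesse, Metla and Rösch [1, Theorem 4.2] then says that the solution is a Lipschitz function of $\delta$ near $0$, with values in $H^2(\Omega)\times L^\infty(\Omega)$. This result underlies later work on the SQP method [3] and on sensitivity analysis [4]. Our purpose is to give it a short proof.

The proof in [1] works with the full optimality system. It starts from the theorem of Rösch and Tröltzsch [10] on the existence of regular multipliers. Following Malanowski [7], it restricts the two constraints to disjoint sets. An energy estimate is then derived in which the adjoint state and both multipliers have to be bounded and absorbed. The $L^\infty$ estimate comes from a nested maximum formula for the multipliers, an idea due to Rösch and Wachsmuth [11]. We know of no other proof of the theorem. For related semilinear problems, Hölder estimates in $L^\infty$ were obtained by Kien et al. [6], using second-order conditions and metric projections, and by Son and Dao [12], who express separation through a decomposition of the control region.

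Meyer and Tröltzsch [9] treat a single mixed constraint by taking $\varepsilon u+y$ as a new control. This substitution is considered and rejected in [1], because it turns the control bound into a mixed constraint. Our observation is that it does work if it is made *only where the mixed constraint is almost active*. After the constraints that are far from active have been dropped, the feasible set is a translate of a cone that does not depend on $\delta$. This has three consequences.

- The $L^2$ estimate is the nonexpansiveness of the projection onto that cone.
- The $L^\infty$ estimate is read off from one pointwise formula for the control.
- The dropped constraints are recovered by convexity and continuity.

Besides Hilbert space projection, we use only two textbook estimates for linear elliptic equations. The multipliers are constructed explicitly at the end.

The plan of passing through an auxiliary problem is taken from [1, 7]. The shifted operator used below occurs, on the adjoint side, in the proof of [1, Lemma 3.1]. Reducing a translated convex set to a fixed one is a standard device for variational inequalities, and passing from $L^2$ to $L^\infty$ through a pointwise formula is standard for pure control constraints, see [8].

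The main theorem is obtained without additional hypotheses. One supplementary assertion of [1] needs a correction. The $H^2$ estimate for the adjoint state in [1, Corollary 4.4] can fail when the first-order coefficient of $A$ is merely bounded. We prove it when this coefficient is Lipschitz, and we prove $H^1$, $L^\infty$ and graph norm estimates in general.

Section 2 contains the assumptions and the elliptic estimates. The auxiliary problem is analyzed in Section 3, and the main theorem follows in Section 4. Appendix A gives the counterexample for the adjoint state.

## 2. Basic Properties of the Problem

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. Pointwise relations are understood almost everywhere. The following hypotheses, and (A4) below, are those of [1].

**Assumptions.**

**(A1)** The bounded domain $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is convex or of class $C^{1,1}$.

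**(A2)** The operator $A:H_0^1(\Omega)\to H^{-1}(\Omega)$ is induced by the form
$$a[y,v]=(A_0\nabla y,\nabla v)+(b^\top\nabla y,v)+(cy,v).$$
Here $A_0$ is a uniformly elliptic matrix with Lipschitz entries on $\overline\Omega$, $b\in L^\infty(\Omega)^N$ and $c\in L^\infty(\Omega)$. For some $\underline c>0$ we have $a[y,y]\ge\underline c\,\|y\|_{H^1}^2$ on $H_0^1(\Omega)$. Symmetry is not required.

**(A3)** We have $\varepsilon,\gamma>0$, $y_d\in L^2(\Omega)$ and $u_d,y_c\in L^\infty(\Omega)$. The perturbations belong to
$$Z=L^2(\Omega)\times L^\infty(\Omega)\times L^2(\Omega)\times L^\infty(\Omega)\times L^\infty(\Omega).$$

The norm of $[L^2(\Omega)]^5$ is denoted by $\|\delta\|_2$. The letter $C$ stands for constants that depend only on $\Omega$, $A$, $\varepsilon$ and $\gamma$; for example, $\|\delta\|_2\le C\|\delta\|_Z$. The adjoint operator is defined by $\langle A^*p,v\rangle=a[v,p]$.

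We quote two classical estimates. If $y,p\in H_0^1(\Omega)$ and $Ay,A^*p\in L^2(\Omega)$, then

$$\|y\|_{H^2}+\|y\|_\infty\le C\|Ay\|, \tag{2.1}$$

$$\|p\|_\infty\le C\big(\|p\|+\|A^*p\|\big). \tag{2.2}$$

Estimate (2.1) is $H^2$ regularity [5, Theorems 2.2.2.3 and 3.2.1.2] combined with the Sobolev embedding. To apply these theorems, move the lower-order terms to the right-hand side, together with the skew part of $A_0$, which acts as a first-order term with bounded coefficients. Estimate (2.2) is the global bound for divergence form operators with bounded coefficients [2, Theorem 8.15], applied with the exponent $4>N$.

**Lemma 2.1.** *Let $q$ be measurable with $0\le q\le1/\varepsilon$. Then $T=(A+q)^{-1}$ and $T^*=(A^*+q)^{-1}$ map $L^2(\Omega)$ into $H_0^1(\Omega)$, are adjoint to each other in $L^2(\Omega)$, and satisfy*
$$\|Tf\|_{H^1}+\|T^*f\|_{H^1}+\|T^*f\|_\infty\le C\|f\|.$$

*Proof.* The form $a[y,v]+(qy,v)$ is coercive with constant $\underline c$. The Lax–Milgram lemma therefore gives both inverses and the $H^1$ bounds. Moreover,
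$$(Tf,g)=a[Tf,T^*g]+(qTf,T^*g)=(f,T^*g).$$
The $L^\infty$ bound follows from (2.2), since $A^*T^*f=f-qT^*f$. ∎

Equip $H=L^2(\Omega)\times L^2(\Omega)$ with the Hilbert norm $\|(y,u)\|_H^2=\|y\|^2+\gamma\|u\|^2$. Up to an additive constant,

$$J_\delta(y,u)=\tfrac12\|(y,u)-d_\delta\|_H^2,\qquad d_\delta:=(y_d+\delta_1,\;u_d+\delta_2/\gamma). \tag{2.3}$$

The feasible set is closed and convex in $H$. Hence $(\mathbf P(\delta))$ has exactly one solution $(y_\delta,u_\delta)$ whenever it is feasible. For $\delta=0$, feasibility is implicit in the next assumption, and for small $\delta$ it will follow from the proof.

**Definition 2.2.** *The security sets of level $\sigma>0$ are*
$$S_1^\sigma=\{u_0\le\sigma\},\qquad S_2^\sigma=\{\varepsilon u_0+y_0-y_c\le\sigma\}.$$

**Assumption.**

**(A4)** There is $\sigma>0$ with $S_1^\sigma\cap S_2^\sigma=\emptyset$.

From here on, (A1)–(A4) are in force.

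## 3. Stability of an Auxiliary Problem

Let $\chi$ be the characteristic function of $S_2^\sigma$, and put
$$q:=\chi/\varepsilon,\qquad \psi_\delta:=(1-\chi)\,\delta_4+q\,(y_c+\delta_5).$$
We regroup the slacks in (1.2) as

$$w:=(1-\chi)s_1+q\,s_2=u+qy-\psi_\delta,\qquad r:=\chi s_1+(1-\chi)s_2. \tag{3.1}$$

Then (1.2) is equivalent to the two conditions $w\ge0$ and $r\ge0$. By (A4), we have $r>\sigma$ at the solution of $(\mathbf P(0))$. We therefore drop the condition on $r$ and consider

$$\text{Minimize } J_\delta(y,u)\quad\text{subject to (1.1) and } w\ge0. \qquad (\mathbf Q(\delta))$$

For $\delta,\delta'\in Z$ and any quantity $f_\delta$, we abbreviate $\Delta f:=f_{\delta'}-f_\delta$. In particular, $\Delta\delta=\delta'-\delta$.

### 3.1. Estimates in $L^2$

**Proposition 3.1.** *For every $\delta\in Z$, problem $(\mathbf Q(\delta))$ has a unique solution $(\bar y_\delta,\bar u_\delta)$. For all $\delta,\delta'\in Z$,*
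$$\|\Delta\bar y\|_{H^2}+\|\Delta\bar y\|_\infty+\|\Delta\bar u\|\le C\|\Delta\delta\|_2.$$

*Proof.* Substituting $u=w+\psi_\delta-qy$ turns (1.1) into $(A+q)y=w+\psi_\delta+\delta_3$. Hence the solutions of (1.1) are parametrized by their slack $w\in L^2(\Omega)$ as

$$(y,u)=z_\delta+Gw,\qquad Gw:=(Tw,\;w-qTw),\qquad z_\delta:=G(\psi_\delta+\delta_3)-(0,\delta_3). \tag{3.2}$$

The feasible set of $(\mathbf Q(\delta))$ is thus $z_\delta+K$, where $K:=\{Gw:w\ge0\}$ does not depend on $\delta$. The convex cone $K$ is closed in $H$, because the bounded operator $G$ has the bounded left inverse $(y,u)\mapsto u+qy$. By (2.3), the unique solution is
$$(\bar y_\delta,\bar u_\delta)=z_\delta+\Pi_K(d_\delta-z_\delta),$$
where $\Pi_K$ is the metric projection in $H$. Since $\Pi_K$ is nonexpansive,
$$\|(\Delta\bar y,\Delta\bar u)\|_H\le\|\Delta d\|_H+2\|\Delta z\|_H\le C\|\Delta\delta\|_2.$$
It remains to apply (2.1) to $A\,\Delta\bar y=\Delta\bar u+\Delta\delta_3$. ∎

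### 3.2. Estimates in $L^\infty$

We write $\bar s_{i,\delta}$, $\bar w_\delta$ and $\bar r_\delta$ for the slacks at the solution of $(\mathbf Q(\delta))$, and we define

$$e_\delta:=\gamma(\bar u_\delta-u_d)-\delta_2,\qquad \bar p_\delta:=T^*\big(q\,e_\delta-(\bar y_\delta-y_d-\delta_1)\big),\qquad \lambda_\delta:=e_\delta-\bar p_\delta. \tag{3.3}$$

**Lemma 3.2.** *For every $\delta\in Z$ we have $\lambda_\delta\ge0$, $\lambda_\delta\bar w_\delta=0$, and*

$$\bar u_\delta=\max\big\{\psi_\delta-q\bar y_\delta,\;\;u_d+(\bar p_\delta+\delta_2)/\gamma\big\}. \tag{3.4}$$

*Proof.* By (3.2), $\bar w_\delta$ minimizes $w\mapsto J_\delta(z_\delta+Gw)$ over $w\ge0$. The derivative of this function at $\bar w_\delta$ in the direction $h$ is
$$(\bar y_\delta-y_d-\delta_1,\,Th)+(e_\delta,\,h-qTh)=(\lambda_\delta,h).$$
It is nonnegative for all $h\ge0$ and for $h=-\bar w_\delta$. This gives $\lambda_\delta\ge0$ and $\lambda_\delta\bar w_\delta=0$. Hence $\min\{\bar w_\delta,\lambda_\delta/\gamma\}=0$, which is (3.4) by (3.1) and (3.3). ∎

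**Proposition 3.3.** *For all $\delta,\delta'\in Z$ we have $\bar u_\delta\in L^\infty(\Omega)$ and*
$$\|\Delta\bar p\|_{H^1}+\|\Delta\bar p\|_\infty\le C\|\Delta\delta\|_2,\qquad \|\Delta\bar u\|_\infty\le C\|\Delta\delta\|_Z.$$

*Proof.* The first estimate follows from (3.3), Lemma 2.1 and Proposition 3.1. Both entries of the maximum in (3.4) are bounded functions, so $\bar u_\delta$ is bounded. Formula (3.4) also gives
$$\|\Delta\bar u\|_\infty\le\max\big\{\|\Delta\psi-q\,\Delta\bar y\|_\infty,\;\|\Delta\bar p+\Delta\delta_2\|_\infty/\gamma\big\}\le C\|\Delta\delta\|_Z.\qquad∎$$

## 4. Stability of the Original Problem

We now show that the dropped condition $r\ge0$ holds by itself, first for $\delta=0$ and then for small $\delta$.

**Lemma 4.1.** *The problems $(\mathbf P(0))$ and $(\mathbf Q(0))$ have the same solution.*

*Proof.* Since $\bar y_0$, $\bar u_0$ and $y_c$ are bounded, $\bar r_0\ge-M$ for some $M>0$. Let $t=\sigma/(\sigma+M)$. The pair
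$$(1-t)(y_0,u_0)+t(\bar y_0,\bar u_0)$$
satisfies (1.1), $w\ge0$ and $r\ge(1-t)\sigma-tM=0$, so it is feasible for $(\mathbf P(0))$.

Suppose that $(y_0,u_0)\ne(\bar y_0,\bar u_0)$. As $(y_0,u_0)$ is feasible for $(\mathbf Q(0))$, we then have $J_0(\bar y_0,\bar u_0)<J_0(y_0,u_0)$. By convexity, the pair above also costs less than $(y_0,u_0)$, which contradicts the optimality of $(y_0,u_0)$. ∎

**Theorem 4.2.** *Assume* (A1)–(A4). *There are constants $\kappa,L>0$, depending only on $\Omega$, $A$, $\varepsilon$ and $\gamma$, with the following property. If $\delta,\delta'\in Z$ satisfy*

$$\|\delta\|_Z\le\kappa\sigma,\qquad\|\delta'\|_Z\le\kappa\sigma, \tag{4.1}$$

*then $(\mathbf P(\delta))$ and $(\mathbf P(\delta'))$ are uniquely solvable, their optimal controls are bounded, and*

$$\|y_{\delta'}-y_\delta\|_{H^2(\Omega)}+\|u_{\delta'}-u_\delta\|_{L^\infty(\Omega)}\le L\,\|\delta'-\delta\|_Z. \tag{4.2}$$

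*Proof.* Propositions 3.1 and 3.3 give a constant $C_0>0$ with
$$\|\bar s_{i,\delta}-\bar s_{i,0}\|_\infty\le C_0\|\delta\|_Z,\qquad i=1,2.$$
Put $\kappa=1/C_0$. By Lemma 4.1, $\bar s_{i,0}>\sigma$ outside $S_i^\sigma$. Hence (4.1) implies

$$\bar s_{i,\delta}>0\quad\text{in }\Omega\setminus S_i^\sigma,\qquad i=1,2. \tag{4.3}$$

By (A4) and (3.1), it follows that $\bar r_\delta>0$. The solution of the relaxation $(\mathbf Q(\delta))$ is therefore feasible for $(\mathbf P(\delta))$, and so $(y_\delta,u_\delta)=(\bar y_\delta,\bar u_\delta)$. The same holds for $\delta'$. The remaining assertions now follow from Propositions 3.1 and 3.3. ∎

We turn to the dual variables. A triple $(p,\mu_1,\mu_2)\in H_0^1(\Omega)\times L^2(\Omega)\times L^2(\Omega)$ consists of an adjoint state and Lagrange multipliers for $(\mathbf P(\delta))$ if, with the slacks evaluated at $(y_\delta,u_\delta)$,

$$\begin{aligned}
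A^*p&=\mu_2-(y_\delta-y_d-\delta_1),\\
\mu_1+\varepsilon\mu_2&=\gamma(u_\delta-u_d)-\delta_2-p,\\
\mu_i&\ge0,\qquad\mu_is_i=0\qquad(i=1,2).
\end{aligned} \tag{4.4}$$

**Corollary 4.3.** *Assume* (A1)–(A4) *and* (4.1). *Then the $i$-th constraint of $(\mathbf P(\delta))$ can be active only in $S_i^\sigma$, and* (4.4) *has the unique solution*

$$(p_\delta,\mu_{1,\delta},\mu_{2,\delta})=\big(\bar p_\delta,\;(1-\chi)\lambda_\delta,\;q\lambda_\delta\big). \tag{4.5}$$

*These three functions are bounded, and*
$$\|\Delta\mu_1\|_\infty+\|\Delta\mu_2\|_\infty\le C\|\Delta\delta\|_Z,\qquad \|\Delta p\|_{H^1}+\|\Delta p\|_\infty+\|A^*\Delta p\|\le C\|\Delta\delta\|_2.$$
*If $A^*$ also satisfies* (2.1), *in particular if $b$ is Lipschitz, then $p_\delta\in H^2(\Omega)$ and $\|\Delta p\|_{H^2}\le C\|\Delta\delta\|_2$.*

*Proof.* The first assertion is (4.3). The triple (4.5) satisfies the first two lines of (4.4) by (3.3), and the third line by Lemma 3.2.

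Conversely, let $(p,\mu_1,\mu_2)$ solve (4.4). Since $\bar r_\delta>0$, complementarity forces $\chi\mu_1=0$ and $(1-\chi)\mu_2=0$. The second line then gives
$$\mu_1=(1-\chi)(e_\delta-p),\qquad\mu_2=q(e_\delta-p).$$
The first line becomes $(A^*+q)p=qe_\delta-(y_\delta-y_d-\delta_1)$. Thus $p=\bar p_\delta$, and (4.5) follows.

Boundedness and the estimates follow from Lemma 2.1 and Propositions 3.1 and 3.3, because
$$\Delta\lambda=\gamma\,\Delta\bar u-\Delta\delta_2-\Delta\bar p,\qquad A^*\Delta p=q\,\Delta\lambda-\Delta\bar y+\Delta\delta_1.$$
The last assertion is (2.1) applied to $A^*$. If $b$ is Lipschitz, then $A^*$ is again of the type (A2), with coefficients $A_0^\top$, $-b$ and $c-\operatorname{div}b$. ∎

**Remark 4.4.** *No admissible perturbation is lost in comparison with* [1]. *We used the smallness of $\delta$ only through* (4.3). *The radius in* [1, (4.1)], *also a multiple of $\sigma$, is chosen so that the solution of the auxiliary problem of* [1] *has $s_i>0$ outside $S_i^\sigma$. That problem imposes $s_i\ge0$ only on $S_i^\sigma$, so it is a relaxation of $(\mathbf Q(\delta))$. A solution of it with these inequalities is feasible for $(\mathbf Q(\delta))$, and hence equals $(\bar y_\delta,\bar u_\delta)$. Thus* (4.3), *and with it all our conclusions, hold on that ball as well.*

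## Appendix A. An Adjoint State Outside $H^2$

We show that (A1)–(A4) alone do not imply the $H^2$ estimate for the adjoint state. Let $\Omega$ be the unit ball, $A_0=I$ and $c=0$. Let $b=(\beta,0,\dots,0)^\top$ for $x_1>0$ and $b=0$ otherwise, where $\beta>0$ is small enough for coercivity. Choose $\phi\in C_c^\infty(\Omega)$ with $\phi=1$ near the origin, and set
$$\pi:=\phi\,\exp(-\beta\max\{x_1,0\}).$$
The field $F:=\nabla\pi+\pi b=\exp(-\beta\max\{x_1,0\})\,\nabla\phi$ is Lipschitz, and $a[v,\pi]=(\nabla v,F)$. Hence $A^*\pi=-\operatorname{div}F\in L^\infty(\Omega)$. However, $\partial_1\pi$ jumps across $\{x_1=0\}$ near the origin, so $\pi\notin H^2(\Omega)$.

Take $u_d=1$, $y_d=A^{-1}1$ and $y_c=y_d+\varepsilon-1$. Then $(y_0,u_0)=(y_d,1)$ and both slacks equal $1$. Thus (A4) holds with $\sigma=1/2$, and $p_0=0$.

Now let $\delta=t\,(A^*\pi,-\pi,0,0,0)$ with $t>0$. The feasible set does not change. On it,
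$$(y,\delta_1)+(u,\delta_2)=t\big(a[y,\pi]-(u,\pi)\big)=0,$$
so the optimal solution does not change either. The solution of (4.4) is $(t\pi,0,0)$. Consequently $p_\delta-p_0=t\pi\notin H^2(\Omega)$, however small $t$ is.

## References

[1] W. Alt, R. Griesse, N. Metla, and A. Rösch. Lipschitz stability for elliptic optimal control problems with mixed control-state constraints. *Optimization*, 59(6):833–849, 2010. Statements are cited from the version dated February 6, 2009.

[2] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Second edition, Springer, Berlin, 1983.

[3] R. Griesse, N. Metla, and A. Rösch. Local quadratic convergence of SQP for elliptic optimal control problems with mixed control-state constraints. *Control and Cybernetics*, 39(3):717–738, 2010.

[4] R. Griesse and D. Wachsmuth. Sensitivity analysis and the adjoint update strategy for an optimal control problem with mixed control-state constraints. *Computational Optimization and Applications*, 44:57–81, 2009.

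[5] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, 1985.

[6] B. T. Kien, N. Q. Tuan, C.-F. Wen, and J.-C. Yao. $L^\infty$-stability of a parametric optimal control problem governed by semilinear elliptic equations. *Applied Mathematics and Optimization*, 84, 2021.

[7] K. Malanowski. Stability and sensitivity analysis for optimal control problems with control-state constraints. *Dissertationes Mathematicae*, 394, 2001.

[8] K. Malanowski and F. Tröltzsch. Lipschitz stability of solutions to parametric optimal control for elliptic equations. *Control and Cybernetics*, 29:237–256, 2000.

[9] C. Meyer and F. Tröltzsch. On an elliptic optimal control problem with pointwise mixed control-state constraints. In A. Seeger, editor, *Recent Advances in Optimization*, volume 563 of *Lecture Notes in Economics and Mathematical Systems*, pages 187–204. Springer, 2006.

[10] A. Rösch and F. Tröltzsch. Existence of regular Lagrange multipliers for a nonlinear elliptic optimal control problem with pointwise control-state constraints. *SIAM Journal on Control and Optimization*, 45(2):548–564, 2006.

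[11] A. Rösch and D. Wachsmuth. Regularity of solutions for an optimal control problem with mixed control-state constraints. *TOP*, 14(2):263–278, 2006.

[12] N. H. Son and T. A. Dao. Locally Hölder continuity of the solution map to a boundary control problem with finite mixed control-state constraints. arXiv:2211.14211, 2022.
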